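# Trading new variables for shorter proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak substitution redundancy (WSR) was introduced by Rebola-Pardo, who used it to refute the pigeonhole formula with fewer instructions than before. We ask how many instructions it can save on an *arbitrary* resolution refutation. If a formula over $n$ variables has a resolution refutation of length $S$, then it has a WSR refutation with $O(n\sqrt{S\log S})$ instructions. This refutation uses new variables, but only propagation redundancy and no deletions. With at most $v$ new variables, $O(n^2S\log S/(v+1)+n\sqrt{S\log S})$ instructions suffice. For a family of formulas with $O(\log S)$ variables and $\Theta(S)$ clauses, we prove that this trade-off is optimal in WSR for every $v$, up to factors polylogarithmic in $S$. The saving is in instructions only: on that family, every WSR refutation has $\Omega(S/\log^2 S)$ symbols.

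**Keywords.** Interference, unsatisfiability proofs, proof length, new variables

## 1 Introduction

Unsatisfiability proofs are lists of instructions, and a common way to compare two of them is to count the clauses they introduce. For the pigeonhole formula with $m$ pigeons, this count is $O(m^4)$ in Cook's extended resolution proof [6], and $O(m^3)$ in later proofs using propagation redundancy (PR) [11] or DRAT [9]. Rebola-Pardo [15] lowered it to $O(m^2)$, without new variables, by means of *weak substitution redundancy* (WSR).

Those improvements rely on the symmetries of one formula. There is, however, a reason to expect savings on formulas with no symmetry at all. In [15], an interference-based proof is unfolded into a DAG-shaped proof in *mutation logic*, where one instruction becomes a fresh derivation of every clause in the accumulated formula. Hence $L$ instructions can stand for about $L^2$ derivations. We ask whether this unfolding can be reversed. Can any $S$ resolution inferences be folded into about $\sqrt S$ instructions, and can this be done without new variables?

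Up to factors polynomial in the number of variables, the first answer is yes and the second is no. In the worst case, $v$ new variables divide the length by $v$. This continues until the length reaches $\sqrt S$, and further variables do not help.

#### Comparing interference-based proof systems

With new variables, DRAT and the systems DPR and DSR, based on propagation and substitution redundancy, are polynomially equivalent to extended resolution [3, 10, 12]. Without new variables, Buss and Thapen [3] showed that DRAT and DPR are polynomially equivalent, and Chi [4] recently extended this to DSR and WSR. These results disregard polynomial differences in length, which are our subject here.

The only general saving over resolution that we know of is the merging of a chain of resolutions into one reverse unit propagation (RUP) step. Over $n$ variables, this saves at most a factor $O(n)$.

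#### Why lower bounds on length are delicate

One WSR instruction can do a great deal. Its clause and its witness may be arbitrarily large, its check may involve every input clause, and it may delete any set of clauses. So neither the size of an unsatisfiable core nor a direct count of proofs bounds the number of instructions from below.

#### Contributions

In Section 3 we define *mutation programs*, in which a step may exchange the current formula for any subset of a fixed pool of clauses, subject to unit propagation checks. We show that, once a table of the formulas has been introduced, each step costs only a constant number of PR instructions.

In Section 4 we turn resolution refutations into mutation programs. A refutation of length $S$ over $n$ variables becomes a deletion-free PR refutation of length $O(n\sqrt{S\log S})$, with a trade-off when new variables are limited (Corollary 8). This is a gain once $S$ is somewhat larger than $n^2\log n$.

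In Section 5 we prove matching lower bounds for the full WSR system. We first show that a refutation of length $L$ never needs clauses or witnesses with more than $n+L$ entries (Theorem 10). We then give random formulas, with $O(\log S)$ variables and $\Theta(S)$ clauses, on which the whole trade-off is optimal up to polylogarithmic factors (Corollary 13). These bounds are unconditional. They are smaller than the formulas themselves, so they imply nothing new about extended resolution.

Several ingredients come from elsewhere. Switching clauses with selector literals is standard in incremental solving [8], and so is reading a refutation as a walk through falsified clauses [14]. Lemma 5 adapts time-forward processing from external-memory algorithms [2, 5]. Lemma 9 is the matching argument behind Tarsi's lemma and matching autarkies [1, 13]. A similar square root appears when one counts the gates, rather than the wires, of circuits with unbounded fan-in [7].

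## 2 Preliminaries

We follow the notation of [15]. Clauses are written $[l_1\dots l_k]$ and cubes $\langle l_1\dots l_k\rangle$, and neither contains complementary literals. The complement $\overline C$ of a clause is a cube, and vice versa. A formula is a finite set of clauses. When a cube is conjoined to a formula, it stands for its unit clauses. Logarithms are binary.

An *atom* is a literal, $\top$ or $\bot$. A *substitution* $\sigma$ maps atoms to atoms, fixes $\top$, commutes with complementation, and moves finitely many variables. It is an *overwrite* if it sends every variable it moves to $\top$ or $\bot$. It *trivializes* a clause $C$ if the image of $C$ contains $\top$ or a complementary pair. Otherwise $C|_\sigma$ is that image with $\bot$ removed. The formula $G|_\sigma$ consists of the clauses $C|_\sigma$ for those $C\in G$ that are not trivialized. A model $I\circ\sigma$ falsifies $C$ exactly when $\sigma$ does not trivialize $C$ and $I$ falsifies $C|_\sigma$.

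### 2.1 Redundancy notions

We write $G\vdash_1 C$, and call $C$ a *RUP clause* over $G$, if unit propagation on $G\wedge\overline C$ reaches a conflict. We write $G\vdash_1 G'$ if this holds for all $C\in G'$. The relation is preserved when clauses are added to $G$ or replaced by subclauses.

A consistent set $\rho$ of literals is *stable* for $G$ if each clause of $G$ has a literal in $\rho$, or has two literals whose variables $\rho$ leaves unassigned. Propagation on $G$ from a subset of a stable set stays inside that set, so it finds no conflict. Conversely, propagation that ends without conflict produces a stable set.

A *WSR instruction* $\mathbf{w{:}}\ C,\sigma\setminus\Delta$ turns a formula $G\supseteq\Delta$ into $G'=(G\setminus\Delta)\cup\{C\}$. It is correct if

$$G\wedge\overline C\ \vdash_1\ G'|_\sigma. \tag{1}$$

This condition combines the three cases of the definition in [15]. The substitution $\sigma$ is the *witness*. The associated *mutation* sends a model $I$ to $I\circ\sigma$ if $I\models\overline C$, and leaves $I$ unchanged otherwise. By (1), it sends models of $G$ to models of $G'$.

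A *WSR refutation* of $F$ is a sequence of correct instructions $\mathbf{w{:}}\ C_t,\sigma_t\setminus\Delta_t$ for $1\le t\le L$, with $C_L=[\,]$. We denote the accumulated formulas by $F=F_0,F_1,\dots,F_L$. All of them are unsatisfiable.

An instruction with $\Delta=\emptyset$ is a *RUP instruction* if $\sigma$ is the identity. It is a *PR instruction* if $\sigma$ is an overwrite that trivializes $C$. (To obtain the form in [11], extend $\sigma$ so that it falsifies the literals of $C$ it does not move.) A *PR refutation* uses only these two kinds of instruction. It has no deletions, and it is also a DPR, DSR and WSR refutation.

### 2.2 Length and size

The *length* of a WSR refutation is $L$. Its *size* is

$$\sum_{t=1}^L\bigl(1+|C_t|+\text{number of variables moved by }\sigma_t\bigr).$$

The sets $\Delta_t$ are not charged for, which only strengthens our lower bounds. A variable is *new* if the refutation mentions it and $F$ does not.

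A *resolution refutation* of length $S$ is a sequence of $S$ clauses ending in $[\,]$, each of which is in $F$ or is the resolvent of two earlier ones, its *premises*. We assume throughout that $S\ge2$ and that $F$ has $n\ge 1$ variables.

## 3 Mutation programs

A WSR instruction can remove many clauses, but it adds only one. It will be convenient to work in a system where many clauses can also be added in one step, provided that they come from a fixed pool.

**Definition 1.** Let $F$ and $U$ be formulas. A *mutation program* for $F$ over the *pool* $U$ has nodes $0,\dots,d-1$. Each node $a$ carries a formula $G_a\subseteq U$, and $G_0=\emptyset$. Each node $a$ is of one of two kinds.

- It is a *sink*, and $F\wedge G_a\vdash_1[\,]$.
- It has a *test clause* $T$, successors $b,b'>a$, and overwrites $\tau,\tau'$ that move no variable of $F$, such that
$$F\wedge G_a\wedge\overline T\vdash_1 G_b|_\tau\qquad\text{and}\qquad F\wedge G_a\wedge T\vdash_1G_{b'}|_{\tau'}.\tag{2}$$

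Tests and overwrites mention only variables of $F\cup U$.

If $T=[\,]$, the second condition in (2) always holds, and we speak of an *unconditional move* to $b$.

### 3.1 Mutation programs as PR proofs

To simulate a program, we store the current node in new variables and use selectors to switch off the pool clauses that the node does not carry. The check over the whole formula in (1) then performs all the checks in (2) at once.

**Lemma 2.** Let $K$ be a power of two. If $F$ has a mutation program with $d$ nodes over $U$, then $F$ has a PR refutation of length $O(d+K+|U|\lceil d/K\rceil)$. Besides the variables of $F\cup U$, it uses $O(K+\log d)$ variables.

*Proof.* Prepend nodes with empty formulas and unconditional moves until the number of nodes is a power of two and at least $K$. This changes the claimed bounds only by constant factors. So let $d=2^r$ and $K=2^\kappa$ with $\kappa\le r$. Write each node as a bit string $a=(p,o)$, where the *page* $p$ has $r-\kappa$ bits and the *offset* $o$ has $\kappa$ bits.

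Take fresh variables $z_1,\dots,z_r$. Let $Z_a$ be the cube stating that they spell $a$, and let $P_p$ be the cube stating that the first $r-\kappa$ of them spell $p$. Take also a fresh *selector* $s_\alpha$ for each bit string $\alpha$ of length at most $\kappa$. The formula $H$ has two kinds of clauses.

- *Decoder clauses.* For each $\alpha$ of length $i<\kappa$ and each bit $c$, it contains $[\overline{s_{\alpha c}}\ s_\alpha]$ and $[\overline{s_{\alpha c}}\ l]$, where the literal $l$ states that offset bit $i+1$ equals $c$.
- *Table clauses.* For each $D\in U$ and each page $p$, it contains
$$D\vee\overline{P_p}\vee[\,s_o\mid o\in\{0,1\}^\kappa,\ D\notin G_{(p,o)}\,].$$

Thus $|H|\le4K+|U|d/K$. For $a=(p,o)$, let $\gamma_a$ be the overwrite that satisfies $Z_a$, sets $s_\alpha$ to $\top$ when $\alpha$ is a prefix of $o$, and sets the other selectors to $\bot$. We need two facts.

(i) $H|_{\gamma_a}=G_a$. Indeed, $\gamma_a$ trivializes the decoder clauses, the table clauses of other pages, and the table clauses of page $p$ with $D\notin G_a$. Each remaining table clause reduces to its $D$.

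(ii) Under the assumptions $Z_a$, propagation on $H$ can do whatever propagation on $G_a$ can. For an offset $o'\ne o$, the decoder falsifies the selector of the shortest prefix of $o'$ that is not a prefix of $o$. It then falsifies the selectors of all longer prefixes, including $s_{o'}$. For $D\in G_a$, all literals of its table clause on page $p$ are then false, apart from those of $D$.

The refutation has three phases. First, introduce the clauses of $H$ one at a time with witness $\gamma_0$. Since $G_0=\emptyset$, fact (i) shows that $\gamma_0$ trivializes all of $H$. It leaves $F$ unchanged, so these are correct PR instructions.

Second, visit $a=0,\dots,d-1$ in order. If $a$ is a sink, introduce $\overline{Z_a}$, which is a RUP clause by (ii). Otherwise introduce

$$\overline{Z_a}\vee T\ \text{ with witness }\gamma_b\cup\tau,\qquad\text{and then}\qquad\overline{Z_a}\ \text{ with witness }\gamma_{b'}\cup\tau'.$$

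Every clause introduced so far in this phase, including the current one, contains $\overline{Z_{a'}}$ for some $a'\le a$. Since $b,b'>a$, both witnesses trivialize all these clauses. They leave $F$ unchanged, and by (i) they reduce $H$ to $G_b|_\tau$ and $G_{b'}|_{\tau'}$ respectively. The first instruction is checked under $Z_a\wedge\overline T$. The second is checked under $Z_a$, where the clause $\overline{Z_a}\vee T$ acts as $T$. In both cases, (1) follows from (2) and (ii).

Third, resolve the $2^r$ clauses $\overline{Z_a}$ down to $[\,]$ with $d-1$ RUP instructions. ∎

**Example 3.** Let $d=K=4$, and suppose that $D$ is carried by nodes $01$ and $11$ only. Its table clause is $D\vee[s_{00}\ s_{10}]$. Along the path $00,01,10,11$, the clause $D$ is added, removed and added again, but the refutation introduces its table clause just once.

## 4 Shortening resolution proofs

Given a model of $F$, one can walk backwards through a resolution refutation, starting at $[\,]$ and always moving to a false premise. The walk ends at a false clause of $F$, which is absurd. Our program performs this walk on blocks of $w$ clauses, and only remembers that *some* clause in the current block is false.

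### 4.1 Block refutations

The premises of $w$ consecutive clauses may be scattered over the whole refutation. We first rearrange the refutation so that every block depends on just two others.

**Definition 4.** A *$w$-block* is a sequence of at most $w$ clauses over the variables of $F$. A *$w$-block refutation* of $F$ is a sequence of $w$-blocks $X_0,\dots,X_B$, where $X_0$ is empty and $X_B$ contains $[\,]$. Each block $X$ after $X_0$ has two earlier blocks $Y,Y'$ as *parents*. Every clause of $X$ must be a RUP clause over $F$, $Y$, $Y'$ and the clauses preceding it in $X$.

**Lemma 5.** If $F$ has a resolution refutation of length $S$, then for every integer $w\ge1$ it has a $w$-block refutation with $B=O(1+(S/w)\log S)$.

*Proof.* Let $h\ge0$ be least with $w2^h\ge S$, and repeat the last inference until the refutation has $w2^h$ lines. Halve the range of lines recursively, down to *basic* intervals of length $w$.

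For an interval $I$ of this subdivision, let $\mathrm{In}(I)$ list, in increasing order, the lines before $I$ that are premises of lines in $I$. The list has at most $2|I|$ entries. Cut it into *pieces* of $w$ consecutive entries, the last possibly shorter. There are at most $2|I|/w$ pieces.

We process the intervals recursively. When $I$ is entered, every piece of $\mathrm{In}(I)$ is already a block. When $I$ is left, so is every basic interval inside $I$. For the full range, $\mathrm{In}(I)$ is empty.

If $I$ is basic, append it as a block. Its parents are the at most two pieces of $\mathrm{In}(I)$, with $X_0$ in place of any missing piece.

Otherwise, let $I_0,I_1$ be the halves of $I$. For $J=I_0$ and then for $J=I_1$, we make the pieces of $\mathrm{In}(J)$ into blocks and then process $J$. Call *sources* the pieces of $\mathrm{In}(I)$ and, if $J=I_1$, the basic intervals inside $I_0$. The sources are already blocks, and they cover $\mathrm{In}(J)$. To assemble a piece of $\mathrm{In}(J)$, append one block for each source that it meets. This block holds the entries of the piece collected so far, together with those in the current source. Its parents are that source and the previous block for this piece, or $X_0$ at the first step.

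The sources occupy pairwise disjoint ranges of lines, and so do the pieces of $\mathrm{In}(J)$. Two families of disjoint intervals, with $p$ and $q$ members, have at most $p+q$ intersecting pairs. Hence at most $4|I|/w$ blocks are appended for the pieces of each half $J$. Summing over the $h$ levels and adding the basic intervals gives $B\le(8h+1)2^h$. The last block is the last basic interval, which contains $[\,]$. ∎

### 4.2 Walking through the blocks

An overwrite may change many variables at once. This allows a program to evaluate all the clauses of a block with only $n$ tests, however large the block is.

**Lemma 6.** If $F$ has a $w$-block refutation $X_0,\dots,X_B$, then it has a mutation program with $O(nB)$ nodes over a pool with $O(nw)$ clauses and $O(nw)$ variables.

*Proof.* Let $x_1,\dots,x_n$ be the variables of $F$.

*The pool.* There are three *registers* $j\in\mathbb Z_3$, each with *slots* $e=(j,c)$ for $1\le c\le w$. Slot $e$ has a *flag* variable $f_e$, and a variable $y_{e,l}$ for each of the $2n$ literals $l$ over $x_1,\dots,x_n$. For a clause $A$ over $x_1,\dots,x_n$, the formula $R_e(A)$ consists of

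$$[f_e]\vee[\,y_{e,l}\mid\text{all }l\,],\qquad[\overline{y_{e,l}}\ l]\ \text{ and }\ [\overline{f_e}\ \overline l]\ \text{ for }l\in A,\qquad[\overline{y_{e,l}}]\ \text{ for }l\notin A.$$

It makes $f_e$ true exactly when $A$ is false, and propagation can use both directions:

- (a) If $f_e$ is true, propagation falsifies all literals of $A$.
- (b) If $f_e$ is false, then $R_e(A)$ propagates as $A$ would. When all literals of $A$ except $l$ are false, it derives $y_{e,l}$ and then $l$. When all are false, it reaches a conflict.

For a block $X=(A_1,\dots,A_k)$, let $R_j(X)$ consist of the formulas $R_{(j,c)}(A_c)$ for $c\le k$ and the units $[\overline{f_{j,c}}]$ for $c>k$. Define also the clauses

$$\Phi_j=[f_{j,1}\dots f_{j,w}],\qquad\Lambda_{j,c}=[\overline{f_{j,c}}\ f_{j,1}\dots f_{j,c-1}]\vee\Phi_{j+1}\vee\Phi_{j+2}.$$

The pool contains all clauses of these forms. There are $O(n)$ per slot, so $O(nw)$ in total.

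*Loading a block.* Suppose that $G$ mentions no variable of register $j$. We show that $n+1$ nodes lead from $G$ to $G\cup R_j(X)$. Let $X^i$ be $X$ with each clause cut down to its literals over $x_1,\dots,x_i$.

The first node carries $G$ and moves unconditionally to a node carrying $G\cup R_j(X^0)$. Its overwrite sets the flags of the first $k$ slots of the register to $\top$, and all other variables of the register to $\bot$. This trivializes $R_j(X^0)$.

For $1\le i\le n$, the node carrying $G\cup R_j(X^{i-1})$ tests $[x_i]$, and both branches lead to a node carrying $G\cup R_j(X^i)$. On each branch, some $l\in\{x_i,\overline{x_i}\}$ is available as a unit. The overwrite on that branch sets $f_e\mapsto\bot$ and $y_{e,l}\mapsto\top$ in each slot $e$ of the register whose clause contains $l$. We verify (2) slot by slot.

- If the clause contains $l$, the reduct of the new slot formula consists of $[l]$ and clauses of the old slot formula.
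- If the clause contains $\overline l$, the slot is not overwritten. Its new clauses are $[\overline{y_{e,\overline l}}\ \overline l]$ and $[\overline{f_e}\ l]$. They are subsumed by the old unit $[\overline{y_{e,\overline l}}]$ and by $[l]$ respectively.
- All other slots, and $G$, are unchanged.

*The walk.* For each block $X$ and register $j$ there is a node $(X,j)$ carrying $R_j(X)\cup\{\Phi_j\}$. The nodes $(X_0,j)$ are sinks, because $R_j(X_0)$ falsifies every flag in $\Phi_j$.

Let $X=(A_1,\dots,A_k)$ have parents $Y,Y'$. Starting at $(X,j)$, load $Y$ into register $j+1$ and $Y'$ into register $j+2$. Then add all clauses $\Lambda_{j,c}$ by one unconditional move with the identity overwrite. For $c>k$, the clause $\Lambda_{j,c}$ is subsumed by a unit. For $c\le k$, assuming $\overline{\Lambda_{j,c}}$ falsifies $A_c$ by (a). By (b), it also makes $Y$, $Y'$ and $A_1,\dots,A_{c-1}$ available for propagation. A conflict follows from Definition 4.

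The node reached tests $\Phi_{j+1}$, with the identity overwrite on both branches. If the test holds, go to $(Y,j+1)$, all of whose clauses are then present. If it fails, go to $(Y',j+2)$. Here only $\Phi_{j+2}$ needs checking. Under $\overline{\Phi_{j+1}}\wedge\overline{\Phi_{j+2}}$, the clauses $\Lambda_{j,1},\dots,\Lambda_{j,w}$ falsify $f_{j,1},\dots,f_{j,w}$ in turn, which conflicts with $\Phi_j$.

The program begins with the empty formula, loads $X_B$ into register $0$, and moves unconditionally to $(X_B,0)$. The clause $\Phi_0$ is a RUP clause at that point, by (b) applied to $[\,]\in X_B$.

Put these initial nodes first, and order the others by decreasing block index. Then every move goes forward. Each pair $(X,j)$ contributes at most $2n+4$ nodes. ∎

**Theorem 7.** Let $F$ be a formula over $n$ variables with a resolution refutation of length $S$. For every integer $w\ge1$, $F$ has a PR refutation with $O(nw)$ new variables and length

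$$O\!\left(nw+\frac{nS\log S}{w}\right).$$

*Proof.* By removing repeated clauses, we may assume $S\le3^n$. Lemmas 5 and 6 give a program with $d=O(n+n(S/w)\log S)$ nodes and $|U|=O(nw)$. Apply Lemma 2 with $K$ the least power of two that is at least $nw$. Then $|U|\lceil d/K\rceil=O(d+nw)$, which gives the length. Since $\log d=O(n)$, there are $O(nw)$ new variables. ∎

**Corollary 8.** Under the same hypotheses, $F$ has a PR refutation of length $O(n\sqrt{S\log S})$. For every $v\ge0$, it has one with at most $v$ new variables and length

$$O\!\left(\frac{n^2S\log S}{v+1}+n\sqrt{S\log S}\right).$$

*Proof.* For the first claim, take $w=w_0=\lceil\sqrt{S\log S}\,\rceil$. For the second, let $c$ be a constant such that Theorem 7 uses at most $cnw$ new variables. If $v\ge cn$, take $w=\min(w_0,\lfloor v/(cn)\rfloor)$. If $v<cn$, introduce the resolvents of the given refutation as RUP clauses. This takes at most $S=O(nS/(v+1))$ instructions. ∎

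## 5 Limits of WSR proofs

Our construction uses neither variable swaps, nor the relaxed condition that WSR places on the introduced clause, nor redundancy modulo $\Delta$. We now show that, in the worst case, these features cannot improve the dependence on $S$ and $v$ by more than polylogarithmic factors.

### 5.1 Trimming clauses and witnesses

After a mutation, the value of a variable $y$ is the previous value of either $y$ or $\sigma(y)$. Tracing dependencies backwards can therefore double the set of relevant variables at each instruction. This suggests that exponentially large instructions might be useful. They are not, because most new variables can be reset to constants at every step.

**Lemma 9.** Every formula $N$ has a subset $N'$ with the following properties. At most $|N'|$ new variables occur in $N'$. Moreover, some overwrite of $|N\setminus N'|$ new variables, none of which occurs in $N'$, trivializes every clause of $N\setminus N'$.

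*Proof.* Write $\nu(G)$ for the set of new variables in $G$. Choose $N'\subseteq N$ maximizing $|N'|-|\nu(N')|$. Comparison with $\emptyset$ gives $|\nu(N')|\le|N'|$. For $G\subseteq N\setminus N'$, comparison with $N'\cup G$ gives $|\nu(G)\setminus\nu(N')|\ge|G|$. By Hall's theorem, we can pick from each clause of $N\setminus N'$ a different new variable outside $\nu(N')$. Set each picked variable so that it satisfies its clause. ∎

**Theorem 10.** If a formula $F$ over $n$ variables has a WSR refutation of length $L$, then it has one of length $L$ in which each clause contains at most $L$ new variables and each witness moves at most $L$ new variables. This refutation has size at most $L(1+2n+2L)$.

*Proof.* For $1\le t\le L$, apply Lemma 9 to $N_t=F_t\setminus F$, which has at most $L$ clauses. This gives a subset $N'_t$ and an overwrite $\omega_t$.

For each clause $D$ in some $F_t$, define a subclause $D^\circ$ as follows. If $D$ belongs to $F$ or to some $N'_t$, let $D^\circ=D$. Otherwise, for each $t$ with $D\in F_t$, choose one literal of $D$ that $\omega_t$ maps to $\top$, and let $D^\circ$ consist of the chosen literals. In both cases $D^\circ$ has at most $L$ new variables. Furthermore, $\omega_t$ trivializes $D^\circ$ whenever $D\in N_t\setminus N'_t$.

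Put $F_t^\circ=\{D^\circ\mid D\in F_t\}$. Then $F_0^\circ=F$ and $C_L^\circ=[\,]$. Since $F_t^\circ\subseteq F_{t-1}^\circ\cup\{C_t^\circ\}$, introducing $C_t^\circ$ modulo $F_{t-1}^\circ\setminus F_t^\circ$ turns $F_{t-1}^\circ$ into $F_t^\circ$. We define the witness $\sigma_t^\circ$ for this instruction as follows.

- On the variables moved by $\omega_t$, it agrees with $\omega_t$.
- If $C_t^\circ=C_t$, it agrees with $\sigma_t$ on the variables of $F\cup N'_t$.
- It fixes all other variables.

It moves at most $|N_t\setminus N_t'|+|N_t'|\le L$ new variables.

We check (1) for $D^\circ$, where $D\in F_t$. If $D\in N_t\setminus N_t'$, then $\sigma_t^\circ$ trivializes $D^\circ$. Otherwise $D\in F\cup N_t'$ and $D^\circ=D$, and there are two cases. If $C_t^\circ=C_t$, then $\sigma_t^\circ$ acts on $D$ as $\sigma_t$ does. The original check still succeeds, since the clauses of $F_{t-1}$ have only been replaced by subclauses. If $C_t^\circ\ne C_t$, then $D\ne C_t$. Hence $D\in F_{t-1}^\circ$, and $\sigma_t^\circ$ leaves it unchanged. ∎

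### 5.2 Formulas whose proofs cannot be compressed

By Theorem 10, it suffices to find formulas whose WSR refutations have size nearly as large as their resolution length.

For literals $p,q,r,s$ over four distinct variables, let $\Gamma(p,q,r,s)$ consist of the nine clauses

$$[p\ q],\qquad[\overline p\ r'\ s'],\qquad[\overline q\ r'\ s']\qquad\text{for }r'\in\{r,\overline r\},\ s'\in\{s,\overline s\}.$$

Eight resolutions refute this formula. Every model falsifies at most two of its clauses, and a model that falsifies $[p\ q]$ satisfies the other eight.

Let $k$ be large and $m=48k$. Take variables $u_1,\dots,u_k$ and $x_1,\dots,x_m$. For $a\in\{0,1\}^k$, let $Q_a$ be the cube stating that the $u$-variables spell $a$. Independently for each $a$, choose a uniformly random tuple $(p_a,q_a,r_a,s_a)$ of literals over four distinct $x$-variables. Put $\Gamma_a=\Gamma(p_a,q_a,r_a,s_a)$ and

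$$F=\{\,\overline{Q_a}\vee D\mid a\in\{0,1\}^k,\ D\in\Gamma_a\,\}.$$

This formula has $9\cdot2^k$ clauses and at most $49k$ variables. Deriving each $\overline{Q_a}$ and then resolving away the $u$-variables gives a tree-like resolution refutation of length less than $18\cdot2^k$.

We cannot afford to count the ways of deleting input clauses, so we count refutations with that information left out. A *skeleton* is a sequence of triples $(C_t,\sigma_t,e_t)$ for $1\le t\le L$, with $t<e_t\le L+1$ and $C_L=[\,]$. Its size is defined as for refutations. For a skeleton we now put

$$N_t=\{C_i\mid i\le t<e_i\},$$

so that $N_0=\emptyset$ and $N_t\subseteq N_{t-1}\cup\{C_t\}$.

In the skeleton *of a refutation*, $e_i$ is the first $t>i$ with $C_i\in\Delta_t$, or $L+1$ if there is none. Then

$$N_t\subseteq F_t\subseteq F\cup N_t.\tag{3}$$

**Lemma 11.** Let $k$ be sufficiently large, and fix a skeleton with $L\le2^k$. The probability that $F$ has a WSR refutation with this skeleton is at most $\exp(-2^k/(32m))$.

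*Proof.* For each $a\in\{0,1\}^k$ we define an event $\mathcal E_a$ under which no such refutation exists. The idea is to run the mutations on a suitable model of $Q_a$ and to examine the first step at which that model is visibly affected. Fix $a$.

*Choosing a model.* A *candidate* is a clause $\overline{Q_b}\vee D$, where $b\in\{0,1\}^k$ and $D$ consists of at most three $x$-literals. A *probe* is a triple $(t,E,R)$ such that:

- $1\le t\le L$;
- $E$ is a candidate or a clause of $N_t$, and $\sigma_t$ does not trivialize $E$;
- $R$ is a cube of at most one $x$-literal.

For each probe, run unit propagation on

$$N_{t-1}\wedge Q_a\wedge\overline{C_t}\wedge\overline{E|_{\sigma_t}}\wedge R.$$

If there is no conflict, call the resulting set of literals the *trail* of the probe. A trail is *long* if it assigns at least $3k$ of the $x$-variables.

For large $k$, the number of probes is at most

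$$L\,\bigl(L+2^k(2m+1)^3\bigr)(2m+1)<2^{3k}.$$

A random assignment to the $x$-variables agrees with a given long trail with probability at most $2^{-3k}$. So there is a model $I_0\models Q_a$ that contradicts every long trail on some $x$-variable. Fix one. It depends on $a$ and on the skeleton, but not on $F$.

*The critical step.* Let $I_t$ be the result of applying the mutation of $(C_t,\sigma_t)$ to $I_{t-1}$. Fix the least $t$ such that $I_t\not\models N_t$, or $I_t$ differs from $I_0$ on a $u$-variable or an $x$-variable. Such a $t$ exists because $[\,]\in N_L$, and $t\ge1$ because $N_0=\emptyset$.

Write $I=I_{t-1}$ and $J=I_t$. Then $I$ satisfies $N_{t-1}$ and agrees with $I_0$ on the $u$- and $x$-variables. If $I$ satisfied $C_t$, then $J=I$ would satisfy $N_t$, contrary to the choice of $t$. Therefore $I\models\overline{C_t}$ and $J=I\circ\sigma_t$.

Let $E$ be a candidate or a clause of $N_t$, and suppose that $J$ falsifies it. Let $R$ be a cube of at most one $x$-literal that is true in $I$. Then $(t,E,R)$ is a probe, and $I$ satisfies the formula that is propagated for it. So its trail $\rho(E,R)$ exists and is true in $I$. By the choice of $I_0$, this trail assigns fewer than $3k$ of the $x$-variables. We claim:

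> $(*)$ If $\rho(E,R)$ is stable for $\Gamma_a$, then $E\notin F_t$ in every refutation of $F$ with the given skeleton.

Indeed, the trail is stable for $N_{t-1}$. It contains $Q_a$, so it satisfies the clauses of $F$ with index $b\ne a$. If it is stable for $\Gamma_a$, it is thus stable for $F\cup N_{t-1}$, and by (3) for $F_{t-1}$. It also contains $\overline{C_t}$ and $\overline{E|_{\sigma_t}}$. Hence $F_{t-1}\wedge\overline{C_t}\nvdash_1E|_{\sigma_t}$, and (1) gives $E\notin F_t$.

*The events.* There are three cases. Which one applies depends only on $a$ and the skeleton.

**Case 1: $J$ falsifies a clause of $N_t$.** Fix such a clause $E$. Let $\mathcal E_a$ be the event that $\rho(E,\langle\rangle)$ assigns no variable of $\Gamma_a$. Its probability is at least $1-12k/m=3/4$. Under this event the trail is stable for $\Gamma_a$, whose clauses all have at least two literals. Then $(*)$ contradicts $E\in N_t\subseteq F_t$.

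In the other two cases $J\models N_t$. In a refutation $F_t$ is unsatisfiable, so by (3) the model $J$ must falsify some clause of $F\cap F_t$.

**Case 2: $J\models N_t$ and $J\models Q_b$ for some $b\ne a$.** Write $b(a)=b$. The model $J$ falsifies at most two clauses $E$ of $F$, and they are determined by $\Gamma_b$. Let $\mathcal E_a$ be the event that none of their trails $\rho(E,\langle\rangle)$ assigns a variable of $\Gamma_a$. For every value of $\Gamma_b$, its conditional probability is at least $1-24k/m=1/2$. Under this event, $(*)$ shows that none of these clauses is in $F_t$, a contradiction.

**Case 3: $J\models N_t$ and $J\models Q_a$.** By the choice of $t$, some $x$-literal $l$ is true in $I$ and false in $J$. Fix one. Put $E=\overline{Q_a}\vee[p_a\ q_a]$, and let $\mathcal E_a$ be the event that

- $p_a=l$,
- $J$ falsifies $q_a$, and
- $\rho(E,\langle l\rangle)$ leaves the variables of $r_a$ and $s_a$ unassigned.

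Given the first two conditions, this trail exists and is determined by $p_a$ and $q_a$. So the event has probability at least

$$\frac1{2m}\cdot\frac12\cdot\Bigl(1-\frac{6k}{m-2}\Bigr)\ge\frac1{8m}.$$

Under this event, $E$ is the only clause of $F$ that $J$ falsifies, so $E\in F_t$. But the trail contains $p_a$, and it leaves two literals unassigned in each of the other eight clauses of $\Gamma_a$. It is therefore stable for $\Gamma_a$, which contradicts $(*)$.

*Independence.* Colour each index red or blue at random. Let $A$ consist of the red indices $a$ for which $b(a)$ is blue or undefined. For some colouring, $|A|\ge2^k/4$. Fix this colouring, and condition on the random tuples of all indices outside $A$. Each event $\mathcal E_a$ with $a\in A$ now depends only on the tuple of $a$, and has probability at least $1/(8m)$. The probability that none of them occurs is at most

$$\Bigl(1-\frac1{8m}\Bigr)^{2^k/4}\le\exp\Bigl(-\frac{2^k}{32m}\Bigr).\qquad∎$$

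**Theorem 12.** With probability tending to $1$ as $k\to\infty$, every WSR refutation of $F$ has size greater than $2^k/(4000k^2)$, however many new variables it uses.

*Proof.* Let $M=\lfloor2^k/(4000k^2)\rfloor$. A refutation of size at most $M$ has $L\le M\le 2^k$, and its skeleton mentions at most $2M$ variables. Renaming the variables other than the $u_i$ and $x_i$ preserves correctness, so we may assume that they come from a fixed list of $2M$ variables.

Encode each triple of the skeleton by the literals of $C_t$, a separator, the moved variables with their images, and the number $e_t$. After padding, this gives a word of length $2M$ over an alphabet of $O(M+k)$ letters. For large $k$ the alphabet has at most $2^k$ letters. Hence there are at most $2^{2kM}\le2^{2^k/(2000k)}$ skeletons to consider.

By Lemma 11, each is the skeleton of a refutation of $F$ with probability at most $\exp(-2^k/(1536k))$. The product of these two bounds tends to $0$. ∎

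**Corollary 13.** For all sufficiently large $k$ and $S=18\cdot2^k$, there is a formula with $O(\log S)$ variables, $S/2$ clauses and a tree-like resolution refutation of length at most $S$, for which the following holds. For every $v\ge0$, the least length $L(v)$ of a WSR refutation with at most $v$ new variables satisfies

$$L(v)=\Omega\!\left(\frac{S}{(v+1)\log^3S}+\frac{\sqrt S}{\log S}\right)\qquad\text{and}\qquad L(v)=O\!\left(\frac{S\log^3S}{v+1}+\sqrt S\,\log^{3/2}S\right).$$

The implied constants are absolute, and the upper bound is attained by a PR refutation.

*Proof.* Take a formula $F$ as in Theorem 12. It has $n\le49k$ variables, so the upper bound is Corollary 8.

A refutation of length $L$ with at most $v$ new variables has size at most $L(1+2n+2v)$. By Theorem 10, $F$ then also has a refutation of size at most $L(1+2n+2L)$. Both quantities exceed $2^k/(4000k^2)$. The first gives $L=\Omega(2^k/(k^2(k+v)))$, and the second gives $L=\Omega(2^{k/2}/k)$. ∎

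## 6 Conclusion

Checking an instruction against the whole formula lets it do the work of many inferences, whether or not the formula has any symmetry. Up to factors polynomial in the number of variables, a resolution refutation of length $S$ can be written with $S/(v+1)+\sqrt S$ instructions and at most $v$ new variables. In the worst case, WSR can do no better than this, and deletion-free PR already attains the bound. The shortened proofs have large instructions, and Theorem 12 shows that this cannot be avoided in general.

Our hard formulas are about as large as their resolution refutations. We leave open whether the exponent $1/2$ can be lowered for formulas that are much smaller than their refutations. A matching lower bound for polynomial-size formulas with superpolynomial resolution length would imply superpolynomial lower bounds for extended resolution. We also do not know the best dependence on $n$ in Corollary 8.
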